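\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{assV}{Assumption V}
\newtheorem*{assF}{Assumption F}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\D}{\Delta_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\us}{\underline\sigma}
\newcommand{\ts}{\widetilde\sigma}
\newcommand{\tX}{\widetilde X}
\newcommand{\hX}{\widehat X}
\newcommand{\eps}{\epsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
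\newcommand{\limst}{\stackrel{\mathrm{st}}{\Longrightarrow}}

\title{High-frequency analysis of parabolic stochastic PDEs\\ with square-integrable test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a stable functional central limit theorem for variation functionals of a stochastic heat equation with stochastic volatility, observed at high frequency at finitely many sites. If the volatility is positive, the test function only has to be square-integrable with respect to Gaussian laws, which is the condition needed to define the limiting variance. It may be discontinuous, singular or odd, and it may combine different sites, for every noise index $\alpha\in(0,2)$. The volatility may jump and may be correlated with the noise. The main tool is a Hellinger bound between the conditional law of the increments and a Gaussian law.
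\end{abstract}

\section{Introduction}

The intensity of the noise acting on a spatially extended system is rarely constant, and it often has to be inferred from a few time series recorded at fixed locations. A basic model for this situation is
\begin{equation}\label{SHE}
\partial_tY(t,x)=\frac\kappa2\Delta Y(t,x)-\lambda Y(t,x)+b(t,x)+\sigma(t,x)\dot W(t,x),\qquad (t,x)\in\R\times\R^d.
\end{equation}
Here $\kappa,\lambda>0$, the drift $b$ and the \emph{volatility} $\sigma$ are predictable random fields, and the Gaussian noise $\dot W$ is white in time, with a spatial covariance that is homogeneous of order $-\alpha$.

Inference on $\sigma$ and $\alpha$ rests on averages of a test function of the normalized increments of $Y$. Many natural test functions are not smooth. Signs and ratios eliminate the unknown volatility, logarithms stabilize the variance, and indicators describe the distribution of the increments. This paper determines which test functions obey a central limit theorem.

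\subsection{Objective and related literature}

Suppose that $Y$ is observed at distinct sites $x_1,\dots,x_N$ and at the multiples of a step size $\D\to0$. Fix $L\geq1$, put $t_i=(i-1)\D$ and $t_n^*=[t/\D]-L+1$, and define, for $f\colon\R^{N\times L}\to\R^M$,
\begin{equation}\label{Vn}
V^n_f(t)=\D\sum_{i=1}^{t_n^*}f(X_i),\qquad
X_i=\Big(\frac{Y(t_{i+k},x_j)-Y(t_{i+k-1},x_j)}{\tau_n}\Big)_{j\le N,\,k\le L},
\end{equation}
where $\tau_n$ is a deterministic normalization.

For deterministic volatility and white noise, central limit theorems for quadratic or quartic variations were obtained in \cite{BT,CH,HT}. The closest result to ours is due to Chong \cite[Theorem~2.3]{Chong}, who proved a stable central limit theorem for $V^n_f$ with random $\sigma$ and $b=0$. His hypotheses are as follows.
\begin{itemize}
\item[B1.] The function $f$ is even and of class $C^4$, with polynomial growth.
\item[B2.] For colored noise with $\alpha\le1$, each coordinate of $f$ involves only one site.
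\item[B3.] The field $\sigma$ is twice differentiable in space. In time, it is the sum of a continuous semimartingale of a specified form and a process of H\"older order larger than $\frac12$.
\end{itemize}
He points out, without proof, that continuous functions that are not differentiable at the origin could be admitted \cite[Remark~2.4]{Chong}. His subsequent paper \cite{ChongM} treats multiplicative noise with $\alpha<1$, and it keeps B1 and B2. Recent limits for temporal power variations of fractional equations can be found in \cite{LHY}.

Similar restrictions appear for processes indexed by time alone. For semimartingales, the general theory in \cite{JP} allows $f$ to be nondifferentiable on special sets, and test functions that are not even produce an asymptotic bias \cite{KP}. Particular nonsmooth functionals have been treated by separate arguments. Examples are the empirical distribution function for semimartingales \cite{TT}, and multipowers and semicovariances for moving averages \cite{BCP,LPV}. For a stationary Gaussian sequence, in contrast, the Breuer--Major theorem \cite{BM} needs only square integrability; see \cite{NN} for a functional version under slightly more integrability. Our objective is to reach this level of generality with stochastic volatility. We know of no earlier result of this kind.

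\subsection{Results and methodology}

Theorem~\ref{main} contains \cite[Theorem~2.3]{Chong} and improves each of its hypotheses. For positive volatility, B1 is replaced by square integrability, which cannot be weakened. If the volatility may vanish, $f\in C^2$ suffices. Evenness is not needed in either case. Hypothesis B2 is removed by an explicit correction of the centering. Hypothesis B3 is replaced by a first-order expansion of $\sigma$ at the observation sites, which allows jumps and requires one spatial derivative. Multiplicative noise does not satisfy this expansion, so \cite{ChongM} is not a special case.

Three arguments enter the proof. First, a dyadic decomposition of the past controls the memory of the increments. It resembles the decompositions in \cite{PU,Le}. Second, the increments are asymptotically driven by high spatial frequencies of the noise, and so they become orthogonal to every fixed martingale. This is why odd functions cause no bias. Third, and most importantly, the conditional law of $X_i$ is within Hellinger distance $O(\sqrt{\D})$ of a Gaussian law. To show this we freeze the volatility shortly before an observation time, an idea used in \cite{FP,DR} to prove the existence of densities, and we repeat the freezing on all dyadic scales. Small-time Hellinger bounds were derived in \cite{Clement} for L\'evy-driven equations by Malliavin calculus, which is not available for our general $\sigma$. The Hellinger bound implies that the normalized error is continuous in $f$ for a weighted $L^2$-norm, uniformly as $n\to\infty$.

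The results are stated in Section~\ref{model}. Section~\ref{overview} derives the main theorem from a sequence of lemmas, all of which are proved in the appendices. We write $\iint_a^{a'}=\int_a^{a'}\int_{\R^d}$, and $\|\cdot\|_r$ is the norm of $L^r(\PP)$.

\section{Model and main results}\label{model}

Let $(\Omega,\F,(\F_t)_{t\in\R},\PP)$ satisfy the usual conditions. The noise up to time $t$ is $\F_t$-measurable, and the noise after $t$ is independent of $\F_t$. As in \cite{Chong}, its spatial covariance is either
\[
F(x)=c_\alpha|x|^{-\alpha},\qquad 0<\alpha<d\wedge2,\qquad c_\alpha=\pi^{d/2-\alpha}\Gamma(\tfrac\alpha2)/\Gamma(\tfrac{d-\alpha}2),
\]
or $F=\delta_0$ with $d=\alpha=1$ (white noise). We regard $W$ as a cylindrical Brownian motion on the Hilbert space $\HH$ with inner product
\[
\langle\phi,\psi\rangle_\HH=\int_{\R^d}\int_{\R^d}\phi(y)\psi(z)F(y-z)\,dy\,dz=\int_{\R^d}\widehat\phi(w)\overline{\widehat\psi(w)}\,|w|^{\alpha-d}\,dw;
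\]
see \cite{DQ}. Let $P_t(x)=(2\pi\kappa t)^{-d/2}e^{-|x|^2/(2\kappa t)}$ for $t>0$, let $P_t=0$ for $t\le0$, and put $G(t,x)=e^{-\lambda t}P_t(x)$. The mild solution of \eqref{SHE} is
\[
Y(t,x)=\iint_{-\infty}^tG(t-s,x-y)b(s,y)\,dy\,ds+\iint_{-\infty}^tG(t-s,x-y)\sigma(s,y)\,W(ds,dy).
\]
We let $\tau_n^2$ be the variance of $Y(\D,x)-Y(0,x)$ when $\sigma\equiv1$ and $b\equiv0$. It is of order $\D^{1-\alpha/2}$. We write $\sigma_j(t)=\sigma(t,x_j)$ and $\us=(\sigma_1,\dots,\sigma_N)$. For $v\in\R^N$ and $z\in\R^{N\times L}$, the matrix $(v_jz_{jk})$ is denoted by $vz$.

\subsection{The central limit theorem for normalized variation functionals}

\begin{assV}
There are $p\ge2$ and $q>2p$ such that the following holds for $j=1,\dots,N$.
\begin{itemize}
\item[V1.] $\sup_{t,y}(\|\sigma(t,y)\|_q+\|b(t,y)\|_q)<\infty$.
\item[V2.] $\|\sigma(t,x_j+y)-\sigma_j(s)\|_2\le C(|t-s|^{1/2}+|y|)$ for all $s,t\in\R$ and $y\in\R^d$.
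\item[V3.] There are a c\`adl\`ag square-integrable martingale $(\mathsf M_j(t))_{t\geq0}$ and an adapted $\R^d$-valued process $D_j$ such that, for every $T$ and uniformly in $0\le s\le t\le T$,
\[
\big\|\sigma(t,x_j+y)-\sigma_j(s)-(\mathsf M_j(t)-\mathsf M_j(s))-y\cdot D_j(s)\big\|_2=o(|t-s|^{1/2}+|y|)
\]
as $|t-s|+|y|\to0$.
\end{itemize}
\end{assV}

No condition is imposed on the dependence between $\sigma$, $b$ and $W$.

\begin{assF}
At least one of the following conditions holds.
\begin{itemize}
\item[F1.] The function $f$ is of class $C^2$, and $|\nabla^2f(z)|\le C(1+|z|^{p-2})$.
\item[F2.] Almost surely, each $\sigma_j$ is positive on $[0,\infty)$ and $\log\sigma_j$ is locally bounded there. The function $f$ is Borel measurable, and
\begin{equation}\label{L2}
[f]_\eps^2=\int_{\R^{N\times L}}|f(z)|^2e^{-\eps|z|^2}\,dz<\infty\qquad\text{for every }\eps>0.
\end{equation}
\end{itemize}
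\end{assF}

Under F2 one may take $p=2$ in Assumption V, whatever the growth of $f$.

To describe the limit, let $(Z_{jk})_{k\in\mathbb Z}$, $j=1,\dots,N$, be independent centered stationary Gaussian sequences with autocovariance
\[
\Gamma_r=\tfrac12\big(|r+1|^{1-\alpha/2}-2|r|^{1-\alpha/2}+|r-1|^{1-\alpha/2}\big).
\]
Put $Z^{(r)}=(Z_{j,r+k})_{j\le N,k\le L}$ and
\begin{equation}\label{cf}
\mu_f(v)=\E[f(vZ^{(0)})],\qquad c_f(v)=\sum_{r\in\mathbb Z}\Cov\big(f(vZ^{(0)}),f(vZ^{(r)})\big)\in\R^{M\times M}.
\end{equation}
The centering has to account for a small correlation between simultaneous increments at different sites. For $j\neq j'$, let $\varrho^n_{jj'}=0$ in the case of white noise, and otherwise
\[
\varrho^n_{jj'}=\frac{(1-\frac\alpha2)\Gamma(\frac d2)}{\Gamma(\frac{d-\alpha}2)}\Big(\frac{2\kappa\D}{|x_j-x_{j'}|^2}\Big)^{\alpha/2}.
\]
For large $n$, define $\mu^n_f(v)=\E[f(vZ^n)]$, where $Z^n$ is a centered Gaussian matrix with
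\[
\Cov(Z^n_{jk},Z^n_{j'k'})=\Gamma_{k-k'}\one_{j=j'}+\varrho^n_{jj'}\one_{j\ne j',\,k=k'}.
\]
The symbol $\limst$ denotes stable convergence in law for the local uniform topology.

\begin{theorem}\label{main}
Under Assumptions V and F, the series $c_f(\us(t))$ converges absolutely and is almost surely locally integrable in $t$, and
\begin{equation}\label{CLT}
\D^{-1/2}\Big(V^n_f(t)-\int_0^t\mu^n_f(\us(s))\,ds\Big)\limst\int_0^tc_f(\us(s))^{1/2}\,dB(s),
\end{equation}
where $B$ is an $M$-dimensional standard Brownian motion independent of $\F$, defined on an extension of the probability space.

One may replace $\mu_f^n$ by $\mu_f$ if the noise is white, if $\alpha>1$, or if each coordinate of $f$ depends on only one row of its argument.
\end{theorem}

\begin{remark}\label{rem}
The following claims are verified in Appendix~\ref{appE}.
\begin{enumerate}
\item Hypotheses B1 and B3 of \cite{Chong} imply F1 and Assumption V. Hence \cite[Theorem~2.3]{Chong} is a special case of Theorem~\ref{main}.
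\item Condition \eqref{L2} holds if and only if $f(vZ^{(0)})$ is square-integrable for all $v\in(0,\infty)^N$. It is therefore necessary for \eqref{cf} to be defined at all positive volatility levels.
\item Positivity cannot be dropped from F2, even for bounded $f$. Condition V3 cannot be dropped, even for $f(z)=z^2$ and deterministic Lipschitz $\sigma$. For colored noise with $\alpha\le1$, one cannot replace $\mu^n_f$ by $\mu_f$ in general.
\end{enumerate}
\end{remark}

\subsection{Multipower variations}\label{secmp}

For real $w_{jk}$ and $e_{jk}\in\{0,1\}$, let
\[
f(z)=\prod_{j=1}^N\prod_{k=1}^L|z_{jk}|^{w_{jk}}\sgn(z_{jk})^{e_{jk}},\qquad w_j=\sum_{k=1}^Lw_{jk},
\]
with $f(z)=0$ if some entry of $z$ vanishes. The central limit theorem in \cite[Section~2.2]{Chong} covers one-site multipowers with exponents in $\{0,2\}\cup[4,\infty)$, and one-site monomials of even degree. For positive volatility we obtain the whole range in which the variance is finite.

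\begin{corollary}\label{cormp}
Suppose that Assumption V holds, that $\sigma$ is as in F2, and that all $w_{jk}>-\frac12$. With $\underline1=(1,\dots,1)$,
\[
\D^{-1/2}\Big(V_f^n(t)-\mu^n_f(\underline1)\int_0^t\prod_j\sigma_j(s)^{w_j}\,ds\Big)\limst c_f(\underline1)^{1/2}\int_0^t\prod_j\sigma_j(s)^{w_j}\,dB(s).
\]
\end{corollary}

\subsection{Estimation of volatility and of the noise index}\label{secest}

Nonsmooth test functions give estimators whose limit law does not involve $\sigma$. Let
\[
a_1(\alpha)=\sum_{r\in\mathbb Z}\Cov(\log|Z_{1,0}|,\log|Z_{1,r}|),\quad
a_2(\alpha)=\sum_{r\in\mathbb Z}\Cov\big(\sgn(Z_{1,0}Z_{1,1}),\sgn(Z_{1,r}Z_{1,r+1})\big).
\]
Fix $T>0$. Let $S_n$ be the average, over all sites and all pairs of consecutive increments in $[0,T]$, of the sign of their product. Put
\[
\widehat\alpha_n=-2\log_2\big(1+\sin(\pi S_n/2)\big).
\]
Statistics of this type are known as roughness estimators in other models \cite{BS}.

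\begin{corollary}\label{corest}
Suppose that Assumption V holds and that $\sigma$ is as in F2.
\begin{enumerate}
\item If $L=1$, $M=N$ and $f_j(z)=\log|z_{j1}|-\E[\log|Z_{1,0}|]$, then
\[
\D^{-1/2}\Big(V^n_{f_j}(t)-\int_0^t\log\sigma_j(s)\,ds\Big)_{j\le N}\limst a_1(\alpha)^{1/2}B(t).
\]
\item The variables $\sqrt{NT/\D}\,(\widehat\alpha_n-\alpha)$ converge in law to a centered normal distribution with variance $(\pi/\log2)^2(2^{1+\alpha/2}-1)a_2(\alpha)$.
\end{enumerate}
\end{corollary}

\section{Overview of proofs}\label{overview}

We fix $T>0$, take $n$ large, and consider $1\le i\le T_n^*$. Except in Proposition~\ref{core}, we can argue coordinatewise and take $M=1$. Constants in $\lesssim$ do not depend on $n$, $i$ or the lag $K\in\{0,1,\dots\}$, unless a subscript says so. We write $\E_i=\E[\,\cdot\mid\F_{t_i}]$, and for an array $(U_i)$,
\[
\NN(U_i)=\E\bigg[\sup_{t\le T}\Big|\D^{1/2}\sum_{i=1}^{t^*_n}U_i\Big|\bigg].
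\]
Let $Y^b_j(t)$ be the drift part of $Y(t,x_j)$. Define matrices $g_i$, $\xi_i(r)$ and $X_i(r)$ by
\begin{align*}
g_{i,jk}(s,y)&=\tau_n^{-1}\big(G(t_{i+k}-s,x_j-y)-G(t_{i+k-1}-s,x_j-y)\big),\\
\xi_{i,jk}(r)&=\iint_{-\infty}^rg_{i,jk}\,dW,\\
X_{i,jk}(r)&=\tau_n^{-1}\big(Y^b_j(t_{i+k}\wedge r)-Y^b_j(t_{i+k-1}\wedge r)\big)+\iint_{-\infty}^rg_{i,jk}\,\sigma\,dW.
\end{align*}
Then $X_i=X_i(t_{i+L})$, and $\xi_i=\xi_i(t_{i+L})$ is a stationary Gaussian sequence. Put
\[
\overline\mu^n_f(v)=\E[f(v\xi_i)],\qquad \mathcal U^n_f(t)=\D^{-1/2}\Big(V^n_f(t)-\int_0^t\overline\mu^n_f(\us(s))\,ds\Big).
\]
We first show that $\mathcal U^n_f$ converges to the limit in \eqref{CLT}.

\subsubsection*{Step 1: The influence of the past}

The first lemma compares the past of $X_i$ with that of $\xi_i$. It is stated in product form because the increments of $\sigma$ are controlled only in $L^2$.

\begin{lemma}\label{past}
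There are $c>0$ and $\F_{t_i}$-measurable variables $\Theta_i\ge1+|\xi_i(t_i)|$ and $e_{i,K}\geq0$ such that
\[
|X_i(t_{i-K})-\us(t_{i-K})\xi_i(t_{i-K})|\le e_{i,K}\Theta_i,\qquad
\|e_{i,K}\|_2\lesssim\frac{\D^{1/2}}{(1+K)^{\alpha/8}},\qquad\E[e^{c\Theta_i^2}]\lesssim1.
\]
\end{lemma}

\begin{lemma}\label{remote}
There is $\eta_0>0$ with the following property. Let $\Phi(v,z)$ be of class $C^1$ in $z$, possibly depending on $n$, with
\begin{align*}
|\nabla_z\Phi(v,z)|&\le A(1+|v|)^pe^{\eta_0|z|^2},\\
|\nabla_z\Phi(v,z)-\nabla_z\Phi(v',z)|&\le A(1+|v|+|v'|)^{p-1}|v-v'|e^{\eta_0|z|^2}.
\end{align*}
Let $\zeta_i=\xi_i$ for all $i$, or $\zeta_i=\xi_i(t_i)$ for all $i$. Put $Q^K_i(v)=\E_{i-K}[\Phi(v,\zeta_i)]-\E[\Phi(v,\zeta_i)]$. Then
\[
\NN\big(Q_i^K(\us(t_{i-K}))\big)\lesssim A(1+K)^{-\alpha/4}.
\]
\end{lemma}

\subsubsection*{Step 2: Smooth test functions}

In this step we assume F1. Write $v_i=\us(t_{i-K})$ and $\xi_i^K=\xi_i-\xi_i(t_{i-K})$.

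\begin{lemma}\label{freeze}
For fixed $K$, we have $\max_i\|f(X_i)-f(v_i\xi_i)\|_2\to0$ and
\[
\limsup_{n\to\infty}\D^{1/2}\sum_{i=1}^{T_n^*}\big\|\E_{i-K}[f(X_i)-f(v_i\xi_i)]\big\|_1\lesssim(1+K)^{-\alpha/8}.
\]
\end{lemma}

\begin{proposition}\label{core}
Let $U^K_i=f(v_i\xi^K_i)-\E_{i-K}[f(v_i\xi^K_i)]$. For fixed $K$,
\[
\D^{1/2}\sum_{i=1}^{t_n^*}U^K_i\limst\int_0^tc^K_f(\us(s))^{1/2}\,dB(s),
\]
where $|c_f^K(v)|\lesssim(1+|v|)^{2p}$ and $c^K_f\to c_f$ pointwise as $K\to\infty$.
\end{proposition}

\begin{lemma}\label{riemann}
For fixed $K$, uniformly on $[0,T]$ in probability,
\[
\D^{1/2}\sum_{i=1}^{t^*_n}\overline\mu^n_f(v_i)-\D^{-1/2}\int_0^t\overline\mu^n_f(\us(s))\,ds\to0.
\]
\end{lemma}

The function $\Phi(v,z)=f(vz)$ satisfies the hypotheses of Lemma~\ref{remote}. With $\zeta_i=\xi_i$, we have the identity
\[
f(X_i)-\overline\mu^n_f(v_i)=U^K_i+(1-\E_{i-K})[f(X_i)-f(v_i\xi^K_i)]+\E_{i-K}[f(X_i)-f(v_i\xi_i)]+Q^K_i(v_i).
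\]
By \eqref{tail} and H\"older's inequality, $\|f(v_i\xi_i)-f(v_i\xi_i^K)\|_2\lesssim(1+K)^{-1/2-\alpha/4}$. Lemma~\ref{freeze} and \eqref{lag} therefore show that the second term on the right satisfies $\limsup_n\NN(\cdot)\lesssim(1+K)^{-\alpha/4}$. The third and fourth terms are controlled by Lemmas~\ref{freeze} and \ref{remote}. Now let $n\to\infty$ and then $K\to\infty$. Proposition~\ref{core}, Lemma~\ref{riemann} and Lemma~\ref{approx} give the convergence of $\mathcal U^n_f$ under F1.

\subsubsection*{Step 3: Comparison with a Gaussian law}

In Steps 3 and 4 we assume F2. Fix $R\geq2$, on which constants may now depend. Let $\psi$ be the projection of $\R^N$ onto $[1/R,R]^N$, and put $\ts=\psi(\us)$. For $r\geq t_i$, define
\begin{align*}
m_i&=\ts(t_i)\xi_i(t_i)+\one_{\{e_{i,0}\le R\}}\big(X_i(t_i)-\us(t_i)\xi_i(t_i)\big),\\
\tX_i(r)&=m_i+X_i(r)-X_i(t_i)+\int_{t_i}^r(\ts(s)-\us(s))\,d\xi_i(s),\\
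\tX_i&=\tX_i(t_{i+L}),\qquad\hX_i=m_i+\ts(t_i)(\xi_i-\xi_i(t_i)).
\end{align*}
Then $|m_i|\le2R\Theta_i$, and $\hX_i$ is Gaussian given $\F_{t_i}$. On the event
\[
\Omega_{R,n}=\{\ts=\us\text{ on }[0,T]\}\cap\{\max\nolimits_ie_{i,0}\le R\},
\]
we have $\tX_i=X_i$ for all $i$, almost surely. By Lemma~\ref{past} and Chebyshev's inequality, $\PP(\max_ie_{i,0}>R)\le CR^{-2}$, with $C$ independent of $R$. Hence
\begin{equation}\label{loc}
\lim_{R\to\infty}\limsup_{n\to\infty}\PP(\Omega_{R,n}^c)=0.
\end{equation}

\begin{proposition}\label{hell}
The Hellinger distance $H_i$ between the $\F_{t_i}$-conditional laws of $\tX_i$ and $\hX_i$ satisfies $\E[H_i^2]\lesssim\D$.
\end{proposition}

This bound still allows a bounded number of the $\tX_i$ to fall on the singularities of $f$. The next lemma excludes this.

\begin{lemma}\label{rare}
There is $\eps>0$ such that for every $\delta>0$ there is $C_\delta<\infty$ with
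\[
\E[\chi(\tX_i)]\le\delta\D+C_\delta\int\chi(z)e^{-\eps|z|^2}\,dz
\]
for all Borel functions $\chi\colon\R^{N\times L}\to[0,1]$.
\end{lemma}

\subsubsection*{Step 4: Continuity in the test function}

\begin{proposition}\label{cont}
There are $\eps>0$ and $C<\infty$, depending on $R$, such that for all $\delta>0$ and all Borel functions $\phi$ that satisfy \eqref{L2} and $[\phi]_\eps\le\delta$,
\[
\limsup_{n\to\infty}\E\Big[\one_{\Omega_{R,n}}\Big(1\wedge\sup_{t\le T}|\mathcal U^n_\phi(t)|\Big)\Big]\le C\delta.
\]
\end{proposition}

Choose $f_m\in C_c^\infty$ with $[f-f_m]_{1/m}\le1/m$. Then $[f-f_m]_\eps\to0$ for every $\eps>0$. Since $\mathcal U^n_f$ is linear in $f$, Proposition~\ref{cont} and \eqref{loc} give
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\E\Big[1\wedge\sup_{t\le T}|\mathcal U^n_f(t)-\mathcal U^n_{f_m}(t)|\Big]=0.
\]
Step 2 applies to each $f_m$. The law of $Z^{(0)}$ is nondegenerate (see the end of Appendix~\ref{appB}), and $|\Gamma_r|\lesssim(1+|r|)^{-1-\alpha/2}$. So \eqref{geb} yields
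\begin{equation}\label{series}
\sum_{r\in\mathbb Z}\big|\Cov(\phi_1(vZ^{(0)}),\phi_2(vZ^{(r)}))\big|\lesssim\|\phi_1(vZ^{(0)})\|_2\,\|\phi_2(vZ^{(0)})\|_2.
\end{equation}
This proves the assertions of Theorem~\ref{main} about $c_f$, under either F1 or F2. It also shows that $c_{f_m}\to c_f$ uniformly on compact subsets of $(0,\infty)^N$. Lemma~\ref{approx} now gives the convergence of $\mathcal U^n_f$ under F2.

\subsubsection*{Step 5: The centering}

By Lemma~\ref{cov}, the covariance matrices of $\xi_i$ and $Z^n$ differ by $O(\D)$. Both converge to that of $Z^{(0)}$. Thus \eqref{H2} and \eqref{H3} give
\[
|\overline\mu^n_f(v)-\mu^n_f(v)|\lesssim\D\big(\|f(v\xi_i)\|_2+\|f(vZ^n)\|_2\big).
\]
The bracket is $O((1+|v|)^p)$ under F1. Under F2, it is bounded on compact subsets of $(0,\infty)^N$. This proves \eqref{CLT}. The same argument bounds $\mu^n_f-\mu_f$ with $\D^{\alpha/2}$ in place of $\D$, which is negligible if $\alpha>1$. In the other two cases listed in the theorem, $\mu^n_f=\mu_f$. This completes the proof of Theorem~\ref{main}. \qed

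\appendix

\section{Auxiliary results}\label{appA}

We collect standard facts. We always have $\NN(U_i)\lesssim\D^{-1/2}\max_i\|U_i\|_1$. Suppose that, for some integers $a$ and $m\geq1$, each $U_i$ is $\F_{t_{i+a}}$-measurable and $\E_{i+a-m}[U_i]=0$. Then
\begin{equation}\label{lag}
\NN(U_i)\lesssim m^{1/2}\max_i\|U_i\|_2.
\end{equation}
To see this, apply Doob's inequality to each residue class of $i$ modulo $m$, and add the bounds using the Cauchy--Schwarz inequality.

Let $U,V$ be jointly Gaussian vectors whose individual covariance matrices have all eigenvalues at least $c>0$. The maximal correlation between functions of $U$ and of $V$ is attained by linear functions \cite[Chapter~10]{Janson}. Therefore
\begin{equation}\label{geb}
|\Cov(\phi_1(U),\phi_2(V))|\le c^{-1}|\Cov(U,V)|\,\|\phi_1(U)\|_2\|\phi_2(V)\|_2.
\end{equation}

The Hellinger distance is the metric given by $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Its square is jointly convex and lower semicontinuous under weak convergence. The triangle and Cauchy--Schwarz inequalities give
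\begin{align}
\big|\|\phi\|_{L^2(\nu)}-\|\phi\|_{L^2(\nu')}\big|&\le H(\nu,\nu')\sup|\phi|,\label{H1}\\
\Big|\int\phi\,d\nu-\int\phi\,d\nu'\Big|&\le H(\nu,\nu')\big(\|\phi\|_{L^2(\nu)}+\|\phi\|_{L^2(\nu')}\big).\label{H2}
\end{align}
If the eigenvalues of $\Sigma$ and $\Sigma'$ lie in a fixed compact subset of $(0,\infty)$, the Gaussian Fisher information is bounded along the segment between the parameters. Hence
\begin{equation}\label{H3}
H(N(m,\Sigma),N(m',\Sigma'))\lesssim|m-m'|+|\Sigma-\Sigma'|.
\end{equation}
We also use the elementary inequality
\begin{equation}\label{shift}
e^{-c|z-m|^2}\le e^{-\eps|z|^2+2\eps|m|^2},\qquad0<\eps\le c/2.
\end{equation}

\begin{lemma}\label{approx}
Suppose that $\mathcal U^{n,m}\limst\int_0^\cdot c_m(s)^{1/2}dB(s)$ on $[0,T]$ for each $m$, that $\int_0^T|c_m-c|\,ds\to0$ in probability, and that $\lim_m\limsup_n\E[1\wedge\sup_{t\le T}|\mathcal U^n-\mathcal U^{n,m}|]=0$. Then $\mathcal U^n\limst\int_0^\cdot c(s)^{1/2}dB(s)$.
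\end{lemma}

\begin{proof}
Since $|c_m^{1/2}-c^{1/2}|^2\lesssim|c_m-c|$, the stochastic integrals converge uniformly in probability. The claim follows by testing against products of a bounded $\F$-measurable variable and a bounded Lipschitz functional; compare \cite[Proposition~2.2.4]{JP}.
\end{proof}

\section{Heat kernel estimates}\label{appB}

We have $\langle P_u(\cdot-x),P_{u'}(\cdot-x')\rangle_\HH=(P_{u+u'}*F)(x-x')$. For fixed $x\ne0$,
\begin{equation}\label{PF}
(P_u*F)(0)=C_0u^{-\alpha/2},\qquad(P_u*F)(x)=F(x)+O(u)\quad\text{as }u\to0.
\end{equation}
For colored noise, $C_0=c_\alpha(2\kappa)^{-\alpha/2}\Gamma(\frac{d-\alpha}2)/\Gamma(\frac d2)$, and the second relation holds because $F$ is smooth near $x$. For white noise, $C_0=(2\pi\kappa)^{-1/2}$ and $F(x)=0$. We also have
\begin{equation}\label{pt}
|y|P_t(y)\lesssim t^{1/2}P_{2t}(y),\qquad|\partial_tG(t,y)|\lesssim t^{-1}e^{-\lambda t/2}P_{2t}(y).
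\end{equation}
Let $\Pi_\rho$ be the orthogonal projection in $\HH$ onto the frequencies $|w|\le\rho$. It converges strongly to the identity as $\rho\to\infty$.

\begin{lemma}\label{cov}
We have $\tau_n^2=C_0(1-\frac\alpha2)^{-1}\D^{1-\alpha/2}(1+O(\D))$. The covariance matrices of $\xi_i$ and $Z^n$ differ by $O(\D)$, and $(\xi_{i+r})_r\to(Z^{(r)})_r$ in finite-dimensional distributions. For $j\ne j'$ and $|i-i'|\le K+L$,
\begin{gather}
\int_{t_{i-K}}^{t_{i+L}}\big\langle(1+\D^{-1/2}|\cdot-x_j|)\,|g_{i,jk}(s,\cdot)|,\ |g_{i',j'k'}(s,\cdot)|\big\rangle_\HH\,ds\lesssim_K\D^{\alpha/2},\label{cross}\\
\int_{t_{i-K}}^{t_{i+L}}\|\Pi_\rho g_{i,jk}(s,\cdot)\|^2_\HH\,ds\lesssim_{K,\rho}\D^{\alpha/2}.\label{low}
\end{gather}
\end{lemma}

\begin{proof}
Put $\mathcal K(t,x)=\int_0^{|t|}e^{-\lambda u}(P_u*F)(x)\,du$. If $\sigma\equiv1$ and $b\equiv0$, the covariance of $Y(t,x)$ and $Y(0,0)$ is $\frac12(\mathcal K(\infty,x)-\mathcal K(t,x))$. So two increments at lag $r$ and spatial displacement $x$ have covariance
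\[
\tfrac12\big(\mathcal K((r+1)\D,x)-2\mathcal K(r\D,x)+\mathcal K((r-1)\D,x)\big).
\]
By \eqref{PF}, this gives the formula for $\tau_n^2$. For fixed $r$, it equals $\tau_n^2(\Gamma_r+O(\D))$ if $x=0$, and $\D F(x)\one_{r=0}+O(\D^2)$ if $x\ne0$. Since $\D F(x_j-x_{j'})/\tau_n^2=\varrho^n_{jj'}(1+O(\D))$, the claims on the covariances follow.

The integrand in \eqref{cross} is $\lesssim_K\tau_n^{-2}$ by \eqref{pt} and the second part of \eqref{PF}. The integrand in \eqref{low} is $\lesssim_\rho\tau_n^{-2}$, because the Fourier transform of $G(t,\cdot)$ is bounded by $1$. Finally, $\D\tau_n^{-2}\lesssim\D^{\alpha/2}$.
\end{proof}

Define $\overline g(u,y)=P_u(y)+P_{u-1}(y)$ for $u\le2$, and $\overline g(u,y)=u^{-1}P_{2u}(y)$ for $u>2$. By \eqref{PF} and \eqref{pt}, for $m=0,1$,
\begin{equation}\label{gbar}
\big\||\cdot|^m\overline g(u,\cdot)\big\|_\HH^2\ \text{ is integrable on $(0,2]$ and is }\lesssim u^{m-2-\alpha/2}\text{ for }u>2.
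\end{equation}

\begin{lemma}\label{sizelem}
If $r\ge2$ and $\phi$ is predictable with $\|\phi(t_i+\D u,x_j+\D^{1/2}y)\|_r\le w(u,y)$, then
\begin{equation}\label{size}
\Big\|\iint g_{i,jk}\,\phi\,dW\Big\|_r^2\lesssim\int_{-\infty}^k\|\overline g(k-u,\cdot)w(u,\cdot)\|_\HH^2\,du.
\end{equation}
Moreover, $\|X_i\|_q\lesssim1$. For integers $m\ge-L$ and for $0<h\le\frac12$,
\begin{gather}
\|\xi_i(t_{i-m})-\xi_i(t_{i-m-1})\|_2\lesssim(1+|m|)^{-1-\alpha/4},\qquad\|\xi_i(t_{i-K})\|_2\lesssim(1+K)^{-1/2-\alpha/4},\label{tail}\\
\|Y^b_j(t+h)-Y^b_j(t)\|_q\lesssim h^{1-\alpha/8}.\label{drift}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{pt} and scaling, $|g_{i,jk}(t_i+\D u,x_j+\D^{1/2}y)|\lesssim\tau_n^{-1}\D^{-d/2}\overline g(k-u,y)$. The Burkholder--Davis--Gundy (BDG), Minkowski and Cauchy--Schwarz inequalities give \eqref{size}, since the change of variables produces the bounded factor $\tau_n^{-2}\D^{1-\alpha/2}$. Then \eqref{tail} follows from \eqref{gbar}.

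By V1 and \eqref{pt}, the left side of \eqref{drift} is $\lesssim h+\int_h^\infty hu^{-1}e^{-\lambda u/2}du\lesssim h\log(1/h)$. The bound on $X_i$ follows from V1, \eqref{size} and \eqref{drift}.
\end{proof}

For $1\le l\le L$, let $E_l$ be the space of $N\times L$ matrices whose first $l-1$ columns vanish. Let $A_h$ be the linear map of $E_l$ that multiplies the $l$th column by $(\D/h)^{1/2-\alpha/4}$ and leaves the other columns unchanged.

\begin{lemma}\label{local}
Let $0<h\le\D$ and $r=t_{i+l}-h$. The following holds with constants independent of $h$.
\begin{enumerate}
\item The variable $A_h(\xi_i-\xi_i(r))$ takes values in $E_l$. The eigenvalues of its covariance on $E_l$ are bounded above and bounded away from zero.
\item If $h\le\D/2$ and $\phi_j$ are predictable fields with $\|\phi_j(s,y)\|_2\lesssim h^{1/2}+|y-x_j|$ for $r-h<s\le r$, then
\[
\Big\|A_h\Big(\iint_{r-h}^rg_{i,jk}\,\phi_j\,dW\Big)_{j,k}\Big\|_2\lesssim h^{1/2}.
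\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The kernel $g_{i,jk}$ vanishes after time $t_{i+k}$, so $\eta=A_h(\xi_i-\xi_i(r))$ lies in $E_l$. Put $h_l=h$, and $h_k=\D$ for $k>l$. The noise in $(t_{i+k}-h_k,t_{i+k}]$ contributes to the $k$th column $\eta_k$ a vector with covariance matrix
\[
\tau_n^{-2}(\D/h_k)^{1-\alpha/2}\Big(\int_0^{h_k}e^{-2\lambda u}(P_{2u}*F)(x_j-x_{j'})\,du\Big)_{j,j'}.
\]
By \eqref{PF}, the diagonal entries are of exact order $1$ and the others are $O(\D^{\alpha/2})$. For $k=l$ this vector is all of $\eta_l$. The entries of the later columns have variance at most $1$. This gives the upper bound.

For the lower bound, let $w_l,\dots,w_L\in\R^N$ and $U_k=\sum_{m=l}^kw_m\cdot\eta_m$. The noise in $(t_{i+k}-h_k,t_{i+k}]$ enters $U_k$ only through $\eta_k$, so $|w_k|\lesssim\|U_k\|_2$. Hence $\|U_{k-1}\|_2\le\|U_k\|_2+C|w_k|\lesssim\|U_k\|_2$. Backward induction gives $\sum_k|w_k|\lesssim\|U_L\|_2$.

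(2) Consider separately the integrals of $\tau_n^{-1}G(t_{i+m}-s,x_j-y)\phi_j(s,y)$ for $0\le m\le L$. They vanish for $m<l$. By \eqref{PF} and \eqref{pt}, the second moment for $m=l$ is
\[
\lesssim\tau_n^{-2}\int_h^{2h}u^{-\alpha/2}(h+u)\,du\lesssim h(h/\D)^{1-\alpha/2}.
\]
For $m>l$, it is $\lesssim\tau_n^{-2}h\D^{1-\alpha/2}\lesssim h$. The $l$th column involves only the integral with $m=l$, so the claim follows.
\end{proof}

Taking $l=1$ and $h=\D$ shows that $\xi_i-\xi_i(t_i)$ is uniformly nondegenerate. By independence, so are $\xi_i^K$ and $\xi_i$, and hence so is $Z^{(0)}$.

\section{Details for Steps 1 and 2}\label{appC}

\begin{proof}[Proof of Lemma~\ref{past}]
Let
\[
\Theta_i=1+\sup_{K\ge0}(1+K)^{1/2+\alpha/8}|\xi_i(t_{i-K})|.
\]
By \eqref{tail} and Gaussian tail bounds, $\PP(\Theta_i>1+x)\lesssim\sum_Ke^{-2cx^2(1+K)^{\alpha/4}}\lesssim e^{-cx^2}$ for $x\ge1$. This gives the exponential moment, with a smaller $c$.

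Put $\rho(a)=X_i(a)-\us(a)\xi_i(a)$ for $a\le t_i$. It contains no drift term and tends to $0$ in probability as $a\to-\infty$. Define $K_m$ by $1+K_m=2^m(1+K)$, and let $a_m=t_{i-K_m}$. The $(j,k)$ entry of $\rho(a_m)-\rho(a_{m+1})$ is
\[
\iint_{a_{m+1}}^{a_m}g_{i,jk}\,(\sigma-\sigma_j(a_{m+1}))\,dW-(\sigma_j(a_m)-\sigma_j(a_{m+1}))\,\xi_{i,jk}(a_m).
\]
Call the matrix of stochastic integrals $I_m$. By V2, \eqref{size} and \eqref{gbar}, we have $\|I_m\|_2\lesssim\D^{1/2}(1+K_m)^{-\alpha/4}$. Also, $\|\us(a_m)-\us(a_{m+1})\|_2\lesssim\D^{1/2}(1+K_m)^{1/2}$. So we can take
\[
e_{i,K}=\sum_{m\ge0}\Big(|I_m|+(1+K_m)^{-1/2-\alpha/8}|\us(a_m)-\us(a_{m+1})|\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{remote}]
On an auxiliary space, let $U'$ and $V'$ be independent with the laws of $\zeta_i-\xi_i(t_{i-K})$ and $\xi_i(t_{i-K})$. We use the version
\[
Q_i^K(v)=\E'\big[\Phi(v,\xi_i(t_{i-K})+U')-\Phi(v,V'+U')\big].
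\]
By the mean value theorem,
\[
|Q^K_i(v)|\le A(1+|v|)^p\,\Xi,\qquad|Q^K_i(v)-Q^K_i(v')|\le A(1+|v|+|v'|)^{p-1}|v-v'|\,\Xi,
\]
where $\Xi=\E'\big[|\xi_i(t_{i-K})-V'|\exp\big(\eta_0(|\xi_i(t_{i-K})|+|U'|+|V'|)^2\big)\big]$. Define $r$ by $1/r=1/2-p/q$. For small $\eta_0$, \eqref{tail} gives $\|\Xi\|_r\lesssim(1+K)^{-1/2-\alpha/4}$.

Let $K'=2K+1$, $v=\us(t_{i-K})$ and $v'=\us(t_{i-K'})$. Then
\[
Q^K_i(v)-Q^{K'}_i(v')=\big(Q_i^K(v)-Q_i^K(v')\big)+\big(Q^K_i(v')-\E_{i-K'}[Q^K_i(v')]\big).
\]
By V1, V2 and H\"older's inequality, the first term has $L^1$-norm $\lesssim A\D^{1/2}(1+K)^{-\alpha/4}$. The second has $L^2$-norm $\lesssim A(1+K)^{-1/2-\alpha/4}$, and \eqref{lag} applies to it with $m=K+1$. Hence
\[
\NN\big(Q^K_i(v)-Q^{K'}_i(v')\big)\lesssim A(1+K)^{-\alpha/4}.
\]
These bounds are summable along the iteration $K\mapsto2K+1$. For fixed $n$, we have $\NN(Q_i^K(\us(t_{i-K})))\to0$ as $K\to\infty$. The lemma follows by telescoping.
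\end{proof}

We record two facts for the next proofs. First, taking $y=0$ or $t=s$ in V3 and using V2, we get, on $[0,T]$,
\begin{equation}\label{MD}
\|\mathsf M_j(t)-\mathsf M_j(s)\|_2\lesssim|t-s|^{1/2},\qquad\|D_j(s)\|_2\lesssim1.
\end{equation}
Second, let $f$ satisfy F1. Let $U,U'$ be bounded in $L^{2p}$, with $\|U-U'\|_r=O(\D^{1/2})$ for all $r<2$. Then
\begin{equation}\label{taylor}
\|f(U)-f(U')-\nabla f(U')\cdot(U-U')\|_1=o(\D^{1/2}).
\end{equation}
Indeed, with $\vartheta=1/(2p)$, the remainder is $\lesssim(1+|U|+|U'|)^{p-1-\vartheta}|U-U'|^{1+\vartheta}$. H\"older's inequality applies because $\frac{p-1-\vartheta}{2p}+\frac{1+\vartheta}2<1$.

\begin{proof}[Proof of Lemma~\ref{freeze}]
Write $a=t_{i-K}$ and $v=v_i$. For an index $\beta=(j,k)$, put $v_\beta=\sigma_j(a)$. We have
\[
X_i-v\xi_i=\big(X_i(a)-v\xi_i(a)\big)+J+o_{L^2}(\D^{1/2}),\qquad J_\beta=\iint_a^{t_{i+L}}g_{i,\beta}\,(\sigma-\sigma_j(a))\,dW,
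\]
where the last term of the first identity is the drift, bounded by \eqref{drift}. By \eqref{size} and Lemma~\ref{past}, $\|X_i-v\xi_i\|_r\lesssim_{K,r}\D^{1/2}$ for $r<2$. The variables $f(X_i)$, $f(v\xi_i)$ and $\nabla f(v\xi_i)$ are bounded in $L^{r'}$ for some $r'>2$. The first claim follows by uniform integrability.

For the second claim we may discard the $K$ indices with $a<0$. By \eqref{taylor}, it suffices to treat $\nabla f(v\xi_i)\cdot(X_i-v\xi_i)$. By Lemma~\ref{past},
\[
\big\|\nabla f(v\xi_i)\cdot(X_i(a)-v\xi_i(a))\big\|_1\le\|\Theta_i\nabla f(v\xi_i)\|_2\,\|e_{i,K}\|_2\lesssim\D^{1/2}(1+K)^{-\alpha/8}.
\]
It remains to show that $J$ makes a vanishing contribution for fixed $K$. By V3, \eqref{MD} and dominated convergence in \eqref{size}, we have $J_\beta=D_j(a)\cdot J'_\beta+J''_\beta+o_{L^2}(\D^{1/2})$ uniformly in $i$, where
\[
J'_\beta=\iint_a^{t_{i+L}}g_{i,\beta}(s,y)(y-x_j)\,W(ds,dy),\qquad J''_\beta=\int_a^{t_{i+L}}(\mathsf M_j(s-)-\mathsf M_j(a))\,d\xi_{i,\beta}(s).
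\]

\emph{The gradient term.} Gaussian integration by parts, conditionally on $\F_a$, gives
\[
\E_{i-K}[\partial_\beta f(v\xi_i)J'_\beta]=\sum_\gamma v_\gamma\,\E_{i-K}[\partial_\gamma\partial_\beta f(v\xi_i)]\,\Cov(J'_\beta,\xi_{i,\gamma}).
\]
If $\gamma$ lies in row $j$, the covariance is zero because $G(t,\cdot)$ and $F$ are even. Otherwise it is $O(\D^{1/2+\alpha/2})$ by \eqref{cross}. After multiplication by $D_j(a)$, the term is therefore $o(\D^{1/2})$ in $L^1$.

\emph{The martingale term.} We have $\|J''_\beta\|_2\lesssim_K\D^{1/2}$. By uniform integrability, we can make $\sup_{n,i}\|(\partial_\beta f-\phi)(v\xi_i)\|_2$ arbitrarily small with $\phi\in C_c^\infty$. So we may replace $\partial_\beta f$ by such a $\phi$.

For $s\ge a$, let $\Lambda^\phi_s=\E[\phi(v\xi_i)\mid\F_s]$. Since $\xi_i(\cdot)$ is a continuous Gaussian martingale, It\^o's formula gives $d\Lambda^\phi_s=\sum_\gamma v_\gamma\Lambda^{\partial_\gamma\phi}_sd\xi_{i,\gamma}(s)$. Applying this to $\phi$ and to $\partial_\gamma\phi$, we obtain
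\begin{gather*}
\E_{i-K}[\phi(v\xi_i)J''_\beta]=\sum_\gamma v_\gamma\int_a^{t_{i+L}}\E_{i-K}\big[\Lambda_s^{\partial_\gamma\phi}(\mathsf M_j(s)-\mathsf M_j(a))\big]\,d\langle\xi_{i,\gamma},\xi_{i,\beta}\rangle_s,\\
\E_{i-K}\big[\Lambda_s^{\partial_\gamma\phi}(\mathsf M_j(s)-\mathsf M_j(a))\big]=\sum_{\gamma'}v_{\gamma'}\,\E_{i-K}\Big[\int_a^s\Lambda_u^{\partial_{\gamma'}\partial_\gamma\phi}\,d\langle\xi_{i,\gamma'},\mathsf M_j\rangle_u\Big].
\end{gather*}
By the Kunita--Watanabe decomposition, there is a predictable $\HH$-valued process $\mathsf m_j$, not depending on $n$, such that $\E\int_0^T\|\mathsf m_j\|_\HH^2ds<\infty$ and $d\langle\xi_{i,\gamma},\mathsf M_j\rangle_s=\langle g_{i,\gamma}(s,\cdot),\mathsf m_j(s)\rangle_\HH\,ds$. Hence
\[
|\E_{i-K}[\phi(v\xi_i)J''_\beta]|\lesssim_\phi|v|^2\,\E_{i-K}[O_i],\qquad O_i=\sum_\gamma\int_a^{t_{i+L}}|\langle g_{i,\gamma}(s,\cdot),\mathsf m_j(s)\rangle_\HH|\,ds.
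\]
As $q>4$, the Cauchy--Schwarz inequality bounds the total contribution by a multiple of $(\sum_i\E[O_i^2])^{1/2}$.

Split $\mathsf m_j$ into $\Pi_\rho\mathsf m_j$ and $(1-\Pi_\rho)\mathsf m_j$. We have $\int\|g_{i,\gamma}(s,\cdot)\|^2_\HH ds=1$, and each time belongs to at most $K+L$ of the intervals $(t_{i-K},t_{i+L}]$. So \eqref{low} gives
\[
\sum_i\E[O_i^2]\le C_K\,\E\int_0^T\|(1-\Pi_\rho)\mathsf m_j(s)\|_\HH^2\,ds+C_{K,\rho}\D^{\alpha/2}.
\]
This tends to zero if we let $n\to\infty$ and then $\rho\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{core}]
\emph{Covariances.} Rescale as in Lemma~\ref{sizelem}. The covariances of $(\xi^K_i)_i$ at a single site then depend on $n$ only through the damping rate $\lambda\D$ and the convergent factor $\tau_n^{-2}\D^{1-\alpha/2}$. They converge by dominated convergence. The covariances between sites tend to zero by \eqref{cross}. So $(\xi_{i+r}^K)_r$ converges in law to a stationary $(K+L)$-dependent Gaussian sequence $(Z^{(r),K})_r$. Define $c^K_f$ by \eqref{cf} with this sequence.

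By \eqref{tail}, the covariances of $(Z^{(r),K})_r$ tend to those of $(Z^{(r)})_r$ as $K\to\infty$. For $r\ge0$, the same estimate gives
\begin{equation}\label{decay}
|\Cov(Z^{(0),K},Z^{(r),K})|\lesssim\sum_{m\ge-L}\big((1+|m|)(1+|m+r|)\big)^{-1-\alpha/4}\lesssim(1+r)^{-1-\alpha/4}.
\end{equation}
The assertions on $c^K_f$ follow from \eqref{geb} and dominated convergence.

\emph{Deterministic volatility.} For an adapted $\R^N$-valued process $v$, let $S^n[v]$ be the normalized sum in the proposition with $\us$ replaced by $v$. Let $v$ first be a deterministic step function. The summands are then centered, $(K+L)$-dependent and stationary on each step, with bounded moments of all orders. The central limit theorem for finitely dependent arrays \cite{Orey} gives convergence of the finite-dimensional distributions. A sum of $m$ consecutive summands has fourth moment $O(m^2)$, which gives tightness. Thus $S^n[v]$ converges in law to $\int_0^\cdot c^K_f(v(s))^{1/2}dB(s)$.

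To see that the convergence is stable, replace $g_i$ by $(1-\Pi_\rho)g_i$ in the definition of $\xi^K_i$. By \eqref{low} and \eqref{lag}, this changes $S^n[v]$ by a term that tends to zero uniformly in probability. The modified sum is independent of the $\sigma$-field $\mathcal G_\rho$ generated by the frequencies $|w|\le\rho$ of the noise. Hence, for every bounded continuous functional $\Psi$ and every bounded $\mathcal G_\rho$-measurable $U$,
\[
\E[U\Psi(S^n[v])]-\E[U]\,\E[\Psi(S^n[v])]\to0.
\]
Letting $\rho\to\infty$ extends this to all bounded $U$ that are measurable with respect to $W$. Since $S^n[v]$ is a functional of $W$, conditioning on $W$ extends it to all bounded $\F$-measurable $U$.

\emph{Random volatility.} Suppose that $v$ is adapted and that its path is one of finitely many deterministic step functions. Stable convergence of $S^n[v]$ follows by restricting to each of the finitely many events.

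By V1, V2 and interpolation, $\us$ is uniformly continuous in $L^{2p}$. So for each $\delta>0$ there is such a $v$ with $\sup_{-1\le t\le T}\|v(t)-\us(t)\|_{2p}\le\delta$. Because $\xi_i^K$ is independent of $\F_{t_{i-K}}$, F1 and \eqref{lag} give $\E[\sup_{t\le T}|S^n[v]-S^n[\us]|]\lesssim_K\delta$. The function $c^K_f$ is continuous and grows at most like $|v|^{2p}$, so $\int_0^T|c_f^K(v)-c^K_f(\us)|\,ds\to0$ in $L^1$ as $\delta\to0$. Lemma~\ref{approx} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{riemann}]
Write $\mu=\overline\mu^n_f$. This function satisfies the bounds of F1 uniformly in $n$, so $\mu(\us(t))$ is bounded in $L^r$ for $r=q/p>2$. Replacing $v_i$ by $\us(t_i)$ changes the normalized sum by at most $2K\D^{1/2}\max_{-K<i\le T_n^*}|\mu(\us(t_i))|$. This is $O(\D^{1/2-1/r})$ in $L^1$. By H\"older's inequality, the same bound holds, uniformly in $t$, for the normalized integral over $[t_n^*\D,t]$.

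For $s\in[t_i,t_{i+1}]$, V3 and \eqref{taylor} give
\[
\mu(\us(s))-\mu(\us(t_i))=\nabla\mu(\us(t_i))\cdot(\mathsf M(s)-\mathsf M(t_i))+o_{L^1}(\D^{1/2}).
\]
It remains to bound the partial sums of $\D d_i$, where
\[
d_i=\D^{-3/2}\,\nabla\mu(\us(t_i))\cdot\int_{t_i}^{t_{i+1}}(\mathsf M(s)-\mathsf M(t_i))\,ds.
\]
The $d_i$ are martingale differences. By \eqref{MD}, they are bounded in $L^{r'}$ for some $r'\in(1,2)$. By the BDG inequality, the maximal partial sum is $O(\D^{1-1/r'})$ in $L^{r'}$.
\end{proof}

\section{Details for Steps 3 and 4}\label{appD}

In the first two proofs we fix $i$ and omit it from $\xi_i$ and $\tX_i$. For $t_i\le r\le t_{i+L}$, let
\[
X^r=\tX(r)+\ts(r)(\xi-\xi(r)).
\]
This is the matrix of increments obtained by freezing the volatility and stopping the drift at time $r$. We have $X^{t_i}=\hX_i$ and $X^{t_{i+L}}=\tX_i$. For random matrices $U$ and $V$, let $\mathsf d(U,V)$ be the $L^2(\PP)$-norm of the Hellinger distance between their $\F_{t_i}$-conditional laws. It satisfies the triangle inequality.

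\begin{proof}[Proof of Proposition~\ref{hell}]
Fix $l\in\{1,\dots,L\}$ and put $r_m=t_{i+l}-2^{-m}\D$, so that $r_0=t_{i+l-1}$. We prove that
\begin{equation}\label{chain}
\mathsf d(X^{r_m},X^{t_{i+l}})\lesssim(2^{-m}\D)^{1/2}\qquad\text{uniformly in }m\ge0.
\end{equation}
The proposition follows by taking $m=0$ and summing over $l$.

Let $m\ge1$, $h=2^{-m}\D$, $r=r_m$ and $r'=r_{m-1}=r-h$. Put
\[
\eta=\xi-\xi(r),\qquad I=\tX(r)-\tX(r')-\ts(r')(\xi(r)-\xi(r')).
\]
Both take values in $E_l$. The variable $I$ is $\F_r$-measurable, $\eta$ is independent of $\F_r$, and
\[
X^r=\tX(r)+\ts(r)\eta,\qquad X^{r'}=\tX(r)-I+\ts(r')\eta.
\]
Given $\F_r$, both matrices are therefore Gaussian on the same affine space $\tX(r)+E_l$. The map $z\mapsto A_h(z-\tX(r))$ preserves the Hellinger distance, and $A_h$ commutes with the multiplication of rows by scalars. The coordinates of $\ts$ lie in $[1/R,R]$. So Lemma~\ref{local}(1) and \eqref{H3} show that the distance between the two $\F_r$-conditional laws is
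\[
\lesssim|A_hI|+|\ts(r)-\ts(r')|.
\]

The second term has $L^2$-norm $\lesssim h^{1/2}$ by V2, because $\psi$ is Lipschitz. The stochastic part of $I$ has the form considered in Lemma~\ref{local}(2), with
\[
\phi_j(s,y)=\sigma(s,y)-\sigma_j(s)+\ts_j(s)-\ts_j(r'),
\]
and these fields satisfy the required bound by V2. The drift part of $I$ lies in the $l$th column. By \eqref{drift}, it contributes $\lesssim h^{-1/2+\alpha/4}h^{1-\alpha/8}\le h^{1/2}$ to $\|A_hI\|_2$. Thus $\|A_hI\|_2\lesssim h^{1/2}$.

The $\F_{t_i}$-conditional laws are mixtures of the $\F_r$-conditional laws. Convexity of $H^2$ therefore gives
\[
\mathsf d(X^{r_{m-1}},X^{r_m})\lesssim(2^{-m}\D)^{1/2}.
\]
Summing the geometric series, $\mathsf d(X^{r_m},X^{r_{m'}})\lesssim(2^{-m}\D)^{1/2}$ for all $m'>m$.

As $m'\to\infty$, $X^{r_{m'}}\to X^{t_{i+l}}$ in probability, and hence almost surely along a subsequence. Along this subsequence, the conditional laws converge weakly almost surely, by conditional dominated convergence for a countable convergence-determining class of functions. Lower semicontinuity of $H$ and Fatou's lemma yield \eqref{chain}.
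\end{proof}

\begin{proof}[Proof of Lemma~\ref{rare}]
Keep $l$ and $r_m$ as above. By \eqref{H1}, applied to $\sqrt\chi$, and by \eqref{chain},
\begin{equation}\label{r1}
\E[\chi(X^{t_{i+l}})]\le2\,\E[\chi(X^{r_m})]+C2^{-m}\D.
\end{equation}
Let $\eta=\xi-\xi(r_m)$. Its covariance on $E_l$ is bounded above uniformly in $m$. By Lemma~\ref{local}(1), it is bounded below by a positive constant depending on $m$. So there is $c>0$, independent of $m$, with
\begin{equation}\label{r2}
\E[\chi(X^{r_m})\mid\F_{r_m}]\le C_m\int_{E_l}\chi(\tX(r_m)+z)e^{-2c|z|^2}\,dz.
\end{equation}
Let $\mathcal S_l$ denote convolution with the Gaussian probability measure on $E_l$ whose density is proportional to $e^{-c|z|^2}$. It maps $[0,1]$-valued functions to $[0,1]$-valued functions.

We have $X^{r_0}-\tX(r_m)=\ts(r_0)\eta-I'\in E_l$, where
\[
I'=\tX(r_m)-\tX(r_0)-\ts(r_0)(\xi(r_m)-\xi(r_0)).
\]
This variable is $\F_{r_m}$-measurable. By \eqref{size} and \eqref{drift}, $\|I'\|_2\lesssim\D^{1/2}$ uniformly in $m$. Thus $\PP(|I'|>2^{m/2})\lesssim2^{-m}\D$.

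Choose $C'$, independent of $n$ and $m$, with $\PP(|\eta|\le C')\ge\frac12$. On the event $\{|I'|\le2^{m/2},\,|\eta|\le C'\}$, the shift from $\tX(r_m)$ to $X^{r_0}$ is bounded by a constant depending on $m$. By \eqref{shift}, the right side of \eqref{r2} is then at most $C'_m\mathcal S_l\chi(X^{r_0})$. Since $\eta$ is independent of $\F_{r_m}$, it follows that
\[
\E[\chi(X^{r_m})]\le\PP(|I'|>2^{m/2})+2C'_m\,\E[\mathcal S_l\chi(X^{r_0})].
\]
Together with \eqref{r1}, this gives, for every $m$ and every $\chi$,
\[
\E[\chi(X^{t_{i+l}})]\le C2^{-m}\D+C_m''\,\E[\mathcal S_l\chi(X^{t_{i+l-1}})].
\]

Apply this for $l=L,L-1,\dots,1$. At each stage, choose $m$ large compared with the product of the constants from the earlier stages. We obtain
\[
\E[\chi(\tX_i)]\le\delta\D+C_\delta\,\E[\mathcal S_1\cdots\mathcal S_L\chi(\hX_i)].
\]
The operator $\mathcal S_1\cdots\mathcal S_L$ is convolution with a fixed nondegenerate Gaussian law on $\R^{N\times L}$. By \eqref{shift}, for small $\eps$ the last expectation is
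\[
\lesssim\E[e^{2\eps|\hX_i|^2}]\int\chi(z)e^{-\eps|z|^2}\,dz.
\]
The first factor is bounded for small $\eps$, because $|\hX_i|\le2R\Theta_i+R|\xi_i-\xi_i(t_i)|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cont}]
Constants in this proof do not depend on $\phi$ or $\delta$. For $v\in[1/R,R]^N$, define
\[
\Psi(v,m)=\E\big[\phi\big(m+v(\xi_i-\xi_i(t_i))\big)\big].
\]
By Lemma~\ref{local}(1), the density at $z$ of the argument of $\phi$ is $\lesssim e^{-c|z-m|^2}$. So are its derivatives up to order two in $(v,m)$. For small $\eps$, the Cauchy--Schwarz inequality and \eqref{shift} give
\begin{equation}\label{Psi}
|\Psi|+|\nabla\Psi|+|\nabla^2\Psi|\lesssim\delta e^{\eps|m|^2},\qquad
\E[\phi^2(\hX_i)]\lesssim\delta^2\,\E[e^{2\eps|m_i|^2}]\lesssim\delta^2.
\end{equation}
We take $\eps$ so small that Lemma~\ref{rare} holds, that $\eps R^2<\eta_0$, and that $\E[e^{16\eps R^2\Theta_i^2}]\lesssim1$.

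\emph{Truncation.} Let $\mathcal A_n=\{|\phi|>\delta\D^{-1/2}\}$ and $\phi_n=\phi\one_{\mathcal A_n^c}$. For every $\delta'>0$, Lemma~\ref{rare} gives
\[
\PP(\tX_i\in\mathcal A_n\text{ for some }i)\le T\delta'+TC_{\delta'}\delta^{-2}\int_{\mathcal A_n}\phi^2(z)e^{-\eps|z|^2}\,dz.
\]
The integral tends to zero and $\delta'$ is arbitrary, so the probability tends to zero. On $\Omega_{R,n}$ we may therefore replace $\phi(X_i)$ by $\phi_n(\tX_i)$, and $\us$ by $\ts$.

\emph{Decomposition.} With $v=\ts(t_i)$, write $\phi_n(\tX_i)-\overline\mu^n_\phi(v)=U_i^1+\dots+U_i^5$, where
\begin{align*}
U^1_i&=\phi_n(\tX_i)-\E_i[\phi_n(\tX_i)],&U^2_i&=\E_i[\phi_n(\tX_i)-\phi_n(\hX_i)],\\
U^3_i&=\E_i[\phi_n(\hX_i)-\phi(\hX_i)],&U^4_i&=\Psi(v,m_i)-\Psi(v,v\xi_i(t_i)),\\
U^5_i&=\Psi(v,v\xi_i(t_i))-\overline\mu^n_\phi(v).
\end{align*}
Here we used $\E_i[\phi(\hX_i)]=\Psi(v,m_i)$. We show that $\NN(U^k_i)\lesssim\delta$ for each $k$.

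By \eqref{H1}, \eqref{Psi} and Proposition~\ref{hell},
\[
\|\phi_n(\tX_i)\|_2\le\|\phi(\hX_i)\|_2+\delta\D^{-1/2}\|H_i\|_2\lesssim\delta.
\]
So \eqref{lag}, with $m=L$, gives the bound for $U^1_i$.

For the next three terms we use, in this order, \eqref{H2} with Proposition~\ref{hell}, the definition of $\mathcal A_n$, and \eqref{Psi} with Lemma~\ref{past}:
\begin{align*}
\|U^2_i\|_1&\le\|H_i\|_2\big(\|\phi_n(\tX_i)\|_2+\|\phi_n(\hX_i)\|_2\big)\lesssim\delta\D^{1/2},\\
\|U_i^3\|_1&\le\delta^{-1}\D^{1/2}\,\E[\phi^2(\hX_i)]\lesssim\delta\D^{1/2},\\
\|U^4_i\|_1&\lesssim\delta\,\E\big[e_{i,0}\Theta_ie^{4\eps R^2\Theta_i^2}\big]\lesssim\delta\D^{1/2}.
\end{align*}

Finally, by \eqref{Psi}, the function $\Phi(u,z)=\Psi(\psi(u),\psi(u)z)$ satisfies the hypotheses of Lemma~\ref{remote} with $A\lesssim\delta$. Moreover, $\E[\Phi(u,\xi_i(t_i))]=\overline\mu^n_\phi(\psi(u))$. Hence $U^5_i=Q^0_i(\us(t_i))$ for $\zeta_i=\xi_i(t_i)$, and $\NN(U_i^5)\lesssim\delta$.

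\emph{The Riemann sum.} Since $\overline\mu^n_\phi(v)=\E[\Psi(v,v\xi_i(t_i))]$ for deterministic $v$, \eqref{Psi} shows that $\overline\mu^n_\phi$ and its gradient are $\lesssim\delta$ on $[1/R,R]^N$. By V2,
\[
\E\bigg[\sup_{t\le T}\Big|\D^{1/2}\sum_{i=1}^{t_n^*}\overline\mu^n_\phi(\ts(t_i))-\D^{-1/2}\int_0^t\overline\mu^n_\phi(\ts(s))\,ds\Big|\bigg]\lesssim\delta.
\]
Adding these bounds proves the proposition.
\end{proof}

\section{Proofs for Remark~\ref{rem} and Sections~\ref{secmp} and \ref{secest}}\label{appE}

\begin{proof}[Proof of the claims in Remark~\ref{rem}]
(1) Clearly B1 implies F1. Under B3, Lemmas A.1 and A.2 in the supplement to \cite{Chong} give the following properties.
\begin{itemize}
\item The field $\sigma$ has bounded moments of some order $q>2p$.
\item It is $\frac12$-H\"older continuous in time in $L^{2p}$, uniformly in space.
\item Its first two spatial derivatives are bounded in $L^2$.
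\item Each $\sigma_j$ is the sum of a square-integrable martingale and a process of $L^2$-H\"older order larger than $\frac12$.
\end{itemize}
This gives V1 and V2. With $D_j(t)=\nabla_x\sigma(t,x_j)$, Taylor's formula gives
\[
\|\sigma(t,x_j+y)-\sigma_j(t)-y\cdot D_j(t)\|_2\lesssim|y|^2.
\]
Using this at times $s$ and $t$ with $|y|=|t-s|^{1/4}$ shows that $\|D_j(t)-D_j(s)\|_2\lesssim|t-s|^{1/4}$. Then V3 follows. Under B2, one of the three cases at the end of Theorem~\ref{main} applies.

(2) The density of $vZ^{(0)}$ lies between multiples of $e^{-\eps_1|z|^2}$ and $e^{-\eps_2|z|^2}$ for some $\eps_1,\eps_2>0$. Both can be made arbitrarily small by taking $v=(u,\dots,u)$ with $u$ large.

(3) Take $b=0$ throughout. Let $N=L=1$, $\sigma(t,y)=\min(\max(-t,0),1)$ and $f=\one_{\R\setminus\{0\}}$. Assumption V holds, and each $X_i$ is a nondegenerate Gaussian variable. So $V^n_f(t)\to t$, whereas $\mu^n_f(0)=0$.

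Next, take white noise, $N=L=1$, $f(z)=z^2$ and $\sigma(t,y)=1+\min(|y-x_1|,1)$. Then V1 and V2 hold. Rescaling and \eqref{gbar} give
\[
\D^{-1/2}(\E[X_i^2]-1)=\D^{-1/2}\iint g_i^2(\sigma^2-1)\,dy\,ds\to c>0.
\]
The Gaussian variables $X_i$ have covariances that decay as in \eqref{decay}. So $\D^{-1/2}(V_f^n(1)-1)$ is bounded in $L^2$, and its mean tends to $c$. It cannot converge to a centered law.

Finally, let $\sigma\equiv1$ and $f(z)=z_{11}z_{21}$. Then $\mu^n_f(\underline1)-\mu_f(\underline1)=\varrho^n_{12}$, which is not $o(\D^{1/2})$ for colored noise with $\alpha\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cormp}]
Condition \eqref{L2} holds exactly when all $w_{jk}>-\frac12$. For positive $v$, we have $f(vz)=f(z)\prod_jv_j^{w_j}$. Now apply Theorem~\ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corest}]
(1) The function $f$, defined arbitrarily where an entry vanishes, satisfies \eqref{L2}. For positive $v$ and almost every $z$, $f_j(vz)=f_j(z)+\log v_j$. Thus $\mu_{f_j}(v)=\log v_j$, and $c_f(v)$ is $a_1(\alpha)$ times the identity matrix.

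(2) Take $L=2$ and $f(z)=N^{-1}\sum_j\sgn(z_{j1}z_{j2})$, so that $S_n=V^n_f(T)/(\D T_n^*)$. For positive $v$, Sheppard's formula gives $\mu^n_f(v)=s_0:=\frac2\pi\arcsin\Gamma_1$, and $c_f(v)=a_2(\alpha)/N$. By Theorem~\ref{main}, $\sqrt{NT/\D}\,(S_n-s_0)$ converges in law to $N(0,a_2(\alpha))$.

Since $\Gamma_1=2^{-\alpha/2}-1$, the map $s\mapsto-2\log_2(1+\sin(\pi s/2))$ sends $s_0$ to $\alpha$. Its squared derivative at $s_0$ is
\[
\Big(\frac\pi{\log2}\Big)^2\frac{1-\Gamma_1}{1+\Gamma_1}=\Big(\frac\pi{\log2}\Big)^2(2^{1+\alpha/2}-1).
\]
The delta method completes the proof.
\end{proof}

\end{document}
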